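# On the minimum output entropy of non-Gaussian Markovian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure-loss bosonic channel of transmissivity $\eta$ can reduce the entropy photon number of its input by at most the factor $\eta$. We show that bounds of this kind do not require Gaussian dynamics. Consider $n$ finite-dimensional systems in any entangled state, with arbitrary interactions and unital noise. Let each system be damped by its own Lindblad operators $L_j$, with $\sum_j\|[L_j,L_j^\dagger]\|\le\gamma$. We prove that $S(\rho_t)\ge e^{-5\gamma t}S(\rho_0)$, and that the entropy photon number per system obeys the pure-loss bound with $\eta=e^{-7\gamma t}$. The constants are independent of $n$, of the dimensions and of the norms of the $L_j$, and neither can be lowered below $1$. Under a positivity condition on the $L_j$, satisfied by damped spins and saturable absorbers, we deduce the optimal value $\eta=e^{-\gamma t}$ from the recently announced entropy photon-number inequality. For a single system of any dimension we obtain an exact answer that also covers gain. Among all Markovian evolutions with given rates of expansion and contraction, the output entropy at fixed input entropy is minimized by a gauge-covariant Gaussian channel acting on a thermal state.

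## I. Introduction

Converse theorems in information theory often come down to one question: how small can the output entropy of a channel be when the input entropy is given? For bosonic Gaussian channels (BGCs) the answer is expressed through the entropy photon number. For a state $\rho$ of $n$ systems this is

$$N(\rho)=g^{-1}\!\big(S(\rho)/n\big),\qquad g(x)=(x+1)\ln(x+1)-x\ln x. \tag{I.1}$$

A mode that loses photons at rate $\gamma$ satisfies $N(\rho_t)\ge e^{-\gamma t}N(\rho_0)$, with equality for thermal states [1].

Qi, Wilde and Guha [2] attacked the corresponding problem for all single-mode gauge-covariant BGCs through its infinitesimal form, which involves only the Lindblad generator. They also pointed out that nonlinear propagation lies outside the Gaussian model. The infinitesimal form suggests a broader question. The linear structure of the channel plays no visible role in it, and the commutator $[\hat a,\hat a^\dagger]=1$ sets the scale. Is a bound on this commutator all that is needed?

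Our main result shows that, for loss and up to a constant in the exponent, it is. We write $\mathcal D[L](\rho)=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$.

**Theorem 1.** *Let $\rho_t$ be the state of $n$ finite-dimensional systems evolving according to*

$$\frac{d\rho_t}{dt}=\mathcal U(\rho_t)+\sum_{i=1}^n\sum_j\mathcal D[L_{ij}](\rho_t). \tag{I.2}$$

*Here the finitely many operators $L_{ij}$ act on system $i$ alone, and $\mathcal U$ is any Lindblad generator on the joint system with $\mathcal U(I)=0$. All of them may depend piecewise continuously on time. Suppose that at all times*

$$\sum_j\big\|[L_{ij},L_{ij}^\dagger]\big\|\le\gamma\quad\text{for every } i. \tag{I.3}$$

*Then, for every initial state and every $t\ge0$,*

$$S(\rho_t)\ge e^{-5\gamma t}S(\rho_0),\qquad N(\rho_t)\ge e^{-7\gamma t}N(\rho_0). \tag{I.4}$$

The term $\mathcal U$ includes any interacting Hamiltonian. Hence no Hamiltonian control can reduce the total entropy by a factor $R$ in a time shorter than $(\ln R)/(5\gamma)$.

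We complement Theorem 1 with two sharp results. Theorem 2 gives the exact exponent for a class of non-Gaussian Lindblad operators. Theorem 3 shows that, for a single system, BGCs are exactly extremal among Markovian evolutions with gain and loss.

The attempt in [2] stalled because the Lagrange equations have non-thermal solutions. We also study a minimizer, but we do not classify critical points. Instead, we weakly measure the minimizer. We show that if any system were still being cooled, some measurement outcome would give a better state.

Section II reviews earlier work, and Section III states the two sharp results. Section IV reduces Theorem 1 to an infinitesimal inequality, which we prove in Section V. Sections VI and VII prove Theorems 2 and 3. Section VIII lists what remains open.

## II. Background

Coherent states minimize the unconstrained output entropy of phase-insensitive BGCs [3]. The constrained problem was put in infinitesimal form in [4]. De Palma, Trevisan and Giovannetti reduced the single-mode case to passive states [5]. They then solved it for pure loss [1] and for all phase-insensitive BGCs [6].

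For many modes, the pure-loss bound is a special case of the entropy photon-number inequality (EPnI) conjectured in [7]. König and Smith [8] proved the weaker bound $S(\rho_t)\ge e^{-\gamma t}S(\rho_0)$. A proof of the EPnI for finite-energy states was announced in 2026 [9]. Beigi and Mehrabi [10] obtained the multimode bound for additive noise, and for a range of thermal attenuators, from inequalities for qubit channels. All of these results concern specific families of channels.

For a general generator, the standard estimate bounds the rate of entropy loss by $\sum_j\operatorname{Tr}\rho[L_j,L_j^\dagger]$ [11], [12]. Under (I.3) it gives $S(\rho_t)\ge S(\rho_0)-n\gamma t$, which allows the entropy to vanish in finite time. Theorem 1 replaces this by exponential decay.

The closest precursor of Theorem 3 is the work of De Palma, Mari, Lloyd and Giovannetti [13]. They showed that passive inputs are optimal for a class of zero-temperature ladder systems, by bounding the growth of eigenvalue sums in terms of the image of the identity. Lemma 5 below is a finite-step form of their estimate. We use it to compare different channels rather than different inputs to one channel. Applied to $n$ systems regarded as one, it only gives the exponent $n\gamma$, so Theorem 1 needs a different argument.

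That argument uses Petz's quasi-entropies [14], a variational formula of Kosaki's type [15], and the information gain of a measurement [16]. Splitting an optimizer into nearby states is familiar from the perturbation method of Gohari and Anantharam [17] and from stochastic localization [18]. Local measurements also enter the qubit tensorization argument of [10]. The dilation in Section VI is an instance of Agler's model construction [19].

## III. Set up and main results

Entropies are in nats, and $D(\sigma\|\rho)=\operatorname{Tr}\sigma(\ln\sigma-\ln\rho)$. We write $\|\cdot\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Hilbert–Schmidt inner product and norm.

A single-mode gauge-covariant BGC has the form $\mathcal G_t=e^{t\mathcal L}$, where

$$\mathcal L=\gamma_+\mathcal D[\hat a^\dagger]+\gamma_-\mathcal D[\hat a],\qquad\gamma_\pm\ge0. \tag{III.1}$$

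It maps thermal states to thermal states, whose mean photon number obeys

$$\frac{d\bar n}{dt}=\gamma_+(\bar n+1)-\gamma_-\bar n. \tag{III.2}$$

Under pure loss at unit rate, a thermal state of entropy $s=g(\bar n)$ loses entropy at the rate

$$f(s)=\bar n\,g'(\bar n)=s-\ln(1+\bar n). \tag{III.3}$$

We have $f(0)=0$ and $f'(s)=1-[(\bar n+1)\ln(1+1/\bar n)]^{-1}$. The bracket decreases to $1$ as $\bar n$ grows, so $f$ is increasing and concave.

Condition (I.3) allows arbitrarily large jump rates. For a spin $j$ in a squeezed bath, the operator $L=(J_-\cosh\theta+J_+\sinh\theta)/\sqrt{2j}$ has $\|[L,L^\dagger]\|=1$ for all $j$ and $\theta$. Raising the bath temperature adds a multiple of $\mathcal D[L]+\mathcal D[L^\dagger]$, which can be absorbed in $\mathcal U$.

For a qubit decaying at rate $\gamma$ from a diagonal state, both $S(\rho_t)/S(\rho_0)$ and $N(\rho_t)/N(\rho_0)$ tend to $e^{-\gamma t}$ as the initial excitation tends to zero. So neither constant in (I.4) can be replaced by a number below $1$.

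To state a condition under which the constant $1$ is attained, define the normally ordered exponential

$$F(L)=\sum_{k\ge0}\frac{(-1)^k}{k!}L^{\dagger k}L^k. \tag{III.4}$$

For $L=\hat a$ it is the vacuum projector.

We use the following case of the EPnI [9]. If $\mathcal E_\eta$ is the pure-loss channel and $\omega$ is an $n$-mode state of finite mean energy, then

$$N\big(\mathcal E_\eta^{\otimes n}(\omega)\big)\ge\eta\,N(\omega). \tag{III.5}$$

Only the next theorem depends on this result.

**Theorem 2.** *In the setting of Theorem 1, replace (I.3) by the following condition. At all times there are $\gamma_{ij}>0$ with $F(L_{ij}/\sqrt{\gamma_{ij}})\ge0$ and $\sum_j\gamma_{ij}\le\gamma$ for every $i$. Then (III.5) implies*

$$N(\rho_t)\ge e^{-\gamma t}N(\rho_0). \tag{III.6}$$

Finally, consider a single system with a separable Hilbert space. If $\rho$ has eigenvalues $p_0\ge p_1\ge\cdots$, its passive rearrangement is the one-mode state $\rho^\downarrow=\sum_kp_k|k\rangle\langle k|$. Put $s_\rho(k)=p_0+\dots+p_{k-1}$, and extend $s_\rho$ to $[0,\infty)$ by linear interpolation. We write $\sigma\prec\rho$ if $s_\sigma\le s_\rho$. This majorization relation implies $S(\sigma)\ge S(\rho)$.

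A *step of gain* $c>0$ is a positive trace-preserving linear map $\Phi$ with $\Phi(I)\le I/c$. In infinite dimensions this means $\Phi(\Pi)\le I/c$ for every finite-rank projector $\Pi$.

We call $\Phi$ *Markovian with rates $(\gamma_+,\gamma_-)$ and duration $t$* if there are steps $\Phi^\pm_{m,l}$ of gains $e^{\pm\gamma_\pm t/m}$ such that, in trace norm and for every $\rho$,

$$\Phi(\rho)=\lim_{m\to\infty}\Phi^-_{m,m}\Phi^+_{m,m}\cdots\Phi^-_{m,1}\Phi^+_{m,1}(\rho). \tag{III.7}$$

The channel $\mathcal G_t$ has this form, with quantum-limited amplifiers and attenuators as its steps. By Trotter's formula, so does $e^{t(\mathcal A+\mathcal B)}$ whenever $\mathcal A$ and $\mathcal B$ are Lindblad generators built from finitely many bounded operators, with $\mathcal A(I)\le-\gamma_+I$ and $\mathcal B(I)\le\gamma_-I$. Arbitrary unitaries may be inserted between the steps.

**Theorem 3.** *If $\Phi$ is Markovian with rates $(\gamma_+,\gamma_-)$ and duration $t$, then every state $\rho$ satisfies*

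$$\Phi(\rho)\prec\mathcal G_t(\rho^\downarrow). \tag{III.8}$$

*If $S(\rho)$ is finite and $\bar n(t)$ solves (III.2) with $\bar n(0)=g^{-1}(S(\rho))$, then*

$$S(\Phi(\rho))\ge g(\bar n(t)). \tag{III.9}$$

*Equality holds when $\Phi=\mathcal G_t$ and $\rho$ is thermal.*

## IV. An infinitesimal form

In Sections IV and V all spaces are finite-dimensional. We denote the eigenvalues of $\rho$ by $\lambda_x$, and we take matrix elements in an eigenbasis of $\rho$. For $\rho$ of full rank, the rate at which $L$ removes entropy is

$$Q_\rho(L)=\operatorname{Tr}\big[\mathcal D[L](\rho)\ln\rho\big]=\sum_{x,y}\lambda_x|L_{yx}|^2\ln\frac{\lambda_y}{\lambda_x}. \tag{IV.1}$$

Since $\ln u\le u-1$,

$$Q_\rho(L)\le\operatorname{Tr}\rho[L,L^\dagger]. \tag{IV.2}$$

**Proposition 1.** *Let $L_i$ act on system $i$, with $\|[L_i,L_i^\dagger]\|\le1$. Then every full-rank state satisfies*

$$\sum_{i=1}^nQ_\rho(L_i)\le5\,S(\rho). \tag{IV.3}$$

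**Lemma 1.** *Proposition 1 implies Theorem 1.*

*Proof.* By continuity we may assume that $\rho_0$ has full rank. Then so does $\rho_t$, because $\rho_t\ge K_t\rho_0K_t^\dagger$, where $K_t$ is the invertible no-jump propagator. A unital generator cannot decrease entropy, so

$$-\frac{d}{dt}S(\rho_t)\le\sum_{i,j}Q_{\rho_t}(L_{ij}). \tag{IV.4}$$

Put $\gamma_{ij}=\|[L_{ij},L_{ij}^\dagger]\|$. By (IV.2), the terms with $\gamma_{ij}=0$ can be dropped. For each $i$, choose $L_i=L_{ij}/\sqrt{\gamma_{ij}}$ with probability $\gamma_{ij}/\gamma$, and choose $L_i=0$ with the remaining probability. The remaining terms in (IV.4) add up to $\gamma\,\mathbb E\sum_iQ_{\rho_t}(L_i)$. By (IV.2) and (IV.3), the entropy per system $s=S(\rho_t)/n$ therefore obeys

$$-\frac{ds}{dt}\le\gamma\min\{1,5s\}. \tag{IV.5}$$

This gives the first bound in (I.4).

Since $g(0.05)>0.2$, (III.3) gives $f(1/5)>0.15>1/7$. As $f$ is increasing and concave with $f(0)=0$, it follows that $\min\{1,5s\}\le7f(s)$. Now $ds/dt=g'(N)\,dN/dt$ and $f(s)=Ng'(N)$. Hence $dN/dt\ge-7\gamma N$, which gives the second bound. ∎

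## V. Proof of Proposition 1

We first replace $Q$ by a larger quantity that stays finite on singular states. For $\rho\ge0$, define the sesquilinear forms

$$P_\rho(E,E')=\sum_{x,y}\lambda_x\overline{E_{yx}}E'_{yx}\ln\Big(1+\frac{\lambda_y}{\lambda_x}\Big), \tag{V.1}$$

$$q_\rho(E,E')=2P_\rho(E,E')-2\ln2\,\operatorname{Tr}\rho E^\dagger E', \tag{V.2}$$

where terms with $\lambda_x=0$ are zero. We abbreviate $P_\rho(E,E)$ to $P_\rho(E)$, and likewise for $q$. The form $P_\rho$ is positive semidefinite, and

$$q_\rho(E)=\sum_{x,y}|E_{yx}|^2\,2\lambda_x\ln\frac{\lambda_x+\lambda_y}{2\lambda_x}. \tag{V.3}$$

Three properties follow from (V.3).

- The kernel is continuous and homogeneous of degree one in $(\lambda_x,\lambda_y)$. Hence $q_\rho(E)$ is continuous and homogeneous of degree one in $\rho$.
- The kernel vanishes for $x=y$. Hence $q_\rho(E+cI)=q_\rho(E)$ for every scalar $c$.
- Since $\ln u\le2\ln\frac{1+u}{2}$, we have $Q_\rho(E)\le q_\rho(E)$ for $\rho$ of full rank.

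By a measurement we mean a finite family $\{M_z\}$ with $\sum_zM_z^\dagger M_z=I$. We put $\rho_z=M_z\rho M_z^\dagger$ and $p_z=\operatorname{Tr}\rho_z$, and we omit outcomes with $p_z=0$.

**Lemma 2.** *If $M_zE=E'M_z$ for all $z$, then $\sum_zq_{\rho_z}(E')\ge q_\rho(E)$.*

*Proof.* For $v>0$ and any square matrix $X$ with $XX^\dagger=\rho$,

$$B_v(\rho,E):=\sum_{x,y}\frac{\lambda_x\lambda_y|E_{yx}|^2}{\lambda_y+v\lambda_x}
=\max_Y\Big\{2\operatorname{Re}\langle XY,EX\rangle-\|XY\|_2^2-v\|XY^\dagger\|_2^2\Big\}, \tag{V.4}$$

with $0/0=0$. For $X=\sqrt\rho$ this follows by maximizing over each entry $Y_{yx}$. For $X=\sqrt\rho\,U$ with $U$ unitary, change variables from $Y$ to $UYU^\dagger$.

Take a maximizer $Y$ for $(X,E)$ and use it as a trial matrix for each pair $(M_zX,E')$. Since $E'M_zX=M_zEX$, the trial values add up to $B_v(\rho,E)$. Thus $\sum_zB_v(\rho_z,E')\ge B_v(\rho,E)$. The same relation gives $\sum_z\operatorname{Tr}\rho_zE'^\dagger E'=\operatorname{Tr}\rho E^\dagger E$.

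The identity $\ln\frac{1+u}{2}=\int_1^\infty\big(\frac{u}{u+v}-\frac1{1+v}\big)\frac{dv}v$ yields

$$q_\rho(E)=2\int_1^\infty\Big(B_v(\rho,E)-\frac{\operatorname{Tr}\rho E^\dagger E}{1+v}\Big)\frac{dv}{v}, \tag{V.5}$$

and the claim follows. ∎

The operator $\sigma_z=\sqrt\rho\,M_z^\dagger M_z\sqrt\rho$ has the same spectrum as $\rho_z$, and $\sum_z\sigma_z=\rho$. The average entropy removed by the measurement is therefore

$$\chi:=S(\rho)-\sum_zp_zS(\rho_z/p_z)=\sum_zD(\sigma_z\|p_z\rho), \tag{V.6}$$

a sum of nonnegative terms.

Fix an operator $L$ with $\operatorname{Tr}\rho L=0$ and $r:=\operatorname{Tr}\rho L^\dagger L>0$. Define

$$\sigma=\sqrt\rho\,L^\dagger L\sqrt\rho,\qquad J=D(\sigma\|r\rho). \tag{V.7}$$

For small $\delta>0$ let $G=(I+\delta L^\dagger L)^{-1/2}$. We use two weak measurements, analogous to photon counting and to heterodyne detection:

$$\text{(a)}\quad M_0=G,\quad M_1=\sqrt\delta\,LG; \tag{V.8}$$

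$$\text{(b)}\quad M_z=\tfrac12(I+z\sqrt\delta\,L)\,G,\quad z\in\{\pm1,\pm\mathrm i\}. \tag{V.9}$$

In both cases $M_zG^{-1}$ commutes with $L$. Hence

$$M_zL_\delta=LM_z,\qquad L_\delta:=G^{-1}LG=L-\frac\delta2[L,L^\dagger]L+O(\delta^2). \tag{V.10}$$

This is the only place where the commutator enters.

**Lemma 3.** *As $\delta\to0$, measurement (a) has $\chi\ge\delta J+o(\delta)$, and measurement (b) has $\chi\ge\delta P_\rho(L)+o(\delta)$.*

*Proof.* Every $\sigma_z$ is supported on the support of $\rho$, and we work on that subspace.

For (a), keep only the term $z=1$ in (V.6). Since $\sigma_1/\delta\to\sigma$, this term equals $\delta J+o(\delta)$.

For (b), we have $p_z=\frac14+O(\delta)$ and $\sigma_z/p_z=\rho+\sqrt\delta\,T_z+O(\delta)$, where $T_z=\sqrt\rho\,(zL+\bar zL^\dagger)\sqrt\rho$. The second-order expansion of the relative entropy is

$$D(\sigma_z/p_z\|\rho)=\frac\delta2\sum_{x,y}|(T_z)_{yx}|^2\int_0^1\frac{du}{(1-u)\lambda_x+u\lambda_y}+o(\delta). \tag{V.11}$$

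The average of $|(T_z)_{yx}|^2$ over $z$ is $\lambda_x\lambda_y(|L_{yx}|^2+|L_{xy}|^2)$. Therefore

$$\chi=\delta\sum_{x,y}\lambda_x|L_{yx}|^2\int_0^1\frac{\lambda_y\,du}{(1-u)\lambda_x+u\lambda_y}+o(\delta). \tag{V.12}$$

Replacing $(1-u)\lambda_x$ by $\lambda_x$ bounds the integral from below by $\ln(1+\lambda_y/\lambda_x)$. ∎

The next lemma controls the correction in (V.10) without any information on the commutator other than its norm.

**Lemma 4.** *If $C$ is Hermitian and $\|C\|\le1$, then $P_\rho(CL)\le J+r\ln2$.*

*Proof.* Consider linear maps from the support of $\rho$ to two copies of the Hilbert space. The map

$$W=\begin{pmatrix}CL\sqrt\rho\\ \sqrt{I-C^2}\,L\sqrt\rho\end{pmatrix} \tag{V.13}$$

satisfies $W^\dagger W=\sigma$. On the Hilbert–Schmidt space of such maps, define the positive definite operator $\mathsf H(Z)=(\rho\oplus0)Z+Z\rho$. Its eigenvalues are $\lambda_y+\lambda_x$ on the upper block and $\lambda_x$ on the lower block. Consequently

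$$\langle W,(\ln\mathsf H)W\rangle=P_\rho(CL)+\operatorname{Tr}\sigma\ln\rho. \tag{V.14}$$

Let $W=\sum_k\sqrt{w_k}\,|e_k\rangle\langle d_k|$ be a singular value decomposition, so that the $w_k$ are the nonzero eigenvalues of $\sigma$. The compression of $\mathsf H$ to the span of the maps $|e_k\rangle\langle d_k|$ is diagonal, with entries

$$h_k=\langle e_k|\rho\oplus0|e_k\rangle+\langle d_k|\rho|d_k\rangle,\qquad\sum_kh_k\le2. \tag{V.15}$$

By the operator Jensen inequality, the compression of $\ln\mathsf H$ is at most the logarithm of the compression of $\mathsf H$. Combining this with the log-sum inequality and $\sum_kw_k=r$, we get

$$\langle W,(\ln\mathsf H)W\rangle\le\sum_kw_k\ln h_k\le\sum_kw_k\ln\frac{2w_k}{r}. \tag{V.16}$$

Subtracting $\operatorname{Tr}\sigma\ln\rho$ gives the claim. ∎

*Proof of Proposition 1.* For a state $\rho$ and a subset $A\subseteq\{1,\dots,n\}$, let

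$$\mathcal F(\rho,A)=5S(\rho)-\sum_{i\in A}q_\rho(L_i). \tag{V.17}$$

Since $Q\le q$, it suffices to show that $\mathcal F\ge0$. By continuity and compactness, $\mathcal F$ attains its minimum. Choose a minimizer $(\rho,A)$ with $|A|$ as small as possible. If $A$ is empty, the minimum is nonnegative and we are done.

Suppose instead that $i\in A$. Put $L=L_i-(\operatorname{Tr}\rho L_i)I$ and $C=[L,L^\dagger]$. The shift changes neither the commutator nor the value of $q$ at any state. Removing $i$ from $A$ strictly increases $\mathcal F$, so $q_\rho(L)>0$. In particular $r>0$, and by (V.2),

$$0<r\ln2<P_\rho(L)\le K,\qquad K:=\max\{J,P_\rho(L)\}. \tag{V.18}$$

Apply measurement (a) if $K=J$, and measurement (b) otherwise. Lemma 3 gives $\chi\ge\delta K+o(\delta)$.

Every outcome satisfies $\mathcal F(\rho_z/p_z,A)\ge\mathcal F(\rho,A)$. Averaging over the outcomes, we obtain

$$5\chi\le\sum_{k\in A}\Big(q_\rho(L_k)-\sum_zq_{\rho_z}(L_k)\Big). \tag{V.19}$$

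For $k\ne i$, the operators $M_z$ commute with $L_k$, so Lemma 2 shows that the $k$th term is at most zero. For $k=i$, Lemma 2 and (V.10) bound the term by

$$q_\rho(L)-q_\rho(L_\delta)=\delta\operatorname{Re}q_\rho(CL,L)+O(\delta^2). \tag{V.20}$$

Letting $\delta\to0$ gives $5K\le\operatorname{Re}q_\rho(CL,L)$.

On the other hand, Lemma 4 and (V.18) give $P_\rho(CL)\le2K$. We also have $|\operatorname{Tr}\rho L^\dagger CL|\le r$. The Cauchy–Schwarz inequality for $P_\rho$ now yields

$$\operatorname{Re}q_\rho(CL,L)\le2\sqrt{P_\rho(CL)P_\rho(L)}+2r\ln2\le(2\sqrt2+2)K. \tag{V.21}$$

Since $K>0$ and $2\sqrt2+2<5$, this is a contradiction. ∎

## VI. The optimal exponent

We now prove Theorem 2. When $F(L)\ge0$, the operator $L$ is the restriction of an annihilation operator to an invariant subspace. The two evolutions differ, but they change the entropy at the same initial rate.

*Proof of Theorem 2.* By (IV.4) and the averaging argument of Lemma 1, it suffices to show that

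$$\sum_iQ_\rho(L_i)\le nf\big(S(\rho)/n\big) \tag{VI.1}$$

whenever $\rho$ has full rank, $L_i$ acts on system $i$, and $F(L_i)\ge0$. Indeed, (VI.1) then gives $-ds/dt\le\gamma f(s)$, that is, $dN/dt\ge-\gamma N$.

Let $\Theta_i(Y)=L_i^\dagger YL_i$, so that $F(L_i)=e^{-\Theta_i}(I)$. Map system $i$ into a bosonic mode and a spectator copy of the system by

$$V_i\xi=\sum_{k\ge0}|k\rangle\otimes\frac{F(L_i)^{1/2}L_i^k\,\xi}{\sqrt{k!}}. \tag{VI.2}$$

Direct calculation gives

$$\hat aV_i=V_iL_i,\qquad V_i^\dagger\eta^{\hat a^\dagger\hat a}V_i=e^{-(1-\eta)\Theta_i}(I)\quad(0<\eta\le1). \tag{VI.3}$$

Thus $V=\bigotimes_iV_i$ is an isometry. The state $\omega=V\rho V^\dagger$ of the $n$ modes and the spectator $Z$ has finite rank and finite energy.

Put $\eta=1-\epsilon$, and let $\omega'$ be the result of sending each mode through $\mathcal E_\eta$. This channel has Kraus operators $\sqrt{\epsilon^k/k!}\;\eta^{\hat a^\dagger\hat a/2}\hat a^k$. By (VI.3), $\omega'$ has the same nonzero spectrum as the finite matrix

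$$\Omega^{1/2}e^{\epsilon\mathcal J}(\rho)\,\Omega^{1/2}=\rho+\epsilon\sum_i\mathcal D[L_i](\rho)+O(\epsilon^2), \tag{VI.4}$$

where $\mathcal J(\rho)=\sum_iL_i\rho L_i^\dagger$ and $\Omega=\bigotimes_ie^{-\epsilon\Theta_i}(I)$. Hence

$$S(\omega)-S(\omega')=\epsilon\sum_iQ_\rho(L_i)+O(\epsilon^2). \tag{VI.5}$$

It remains to remove the spectator. Let $B$ and $E$ denote the output and the environment of $\mathcal E_\eta^{\otimes n}$. The left side of (VI.5) is the conditional entropy $S(E|BZ)$.

Measure $Z$ in an orthonormal basis. This leaves finite-energy $n$-mode input states $\omega_z$ with probabilities $p_z$. Put $s_z=S(\omega_z)/n$. Data processing for the conditional entropy, followed by (III.5), gives

$$S(E|BZ)\le\sum_zp_z\big[S(\omega_z)-S(\mathcal E_\eta^{\otimes n}(\omega_z))\big]\le\epsilon n\sum_zp_zf(s_z)+o(\epsilon). \tag{VI.6}$$

By (V.6), $\sum_zp_zs_z\le S(\rho)/n$. Since $f$ is increasing and concave, (VI.1) follows. ∎

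The condition $F(L)\ge0$ holds in the following cases.

1. *Truncated oscillators.* For $L=\hat a$ on the first $d$ Fock levels, $F(L)=|0\rangle\langle0|$. Truncated thermal inputs approach equality in (III.6) as $d\to\infty$. So Theorem 2 is optimal at every entropy.
2. *Spins.* Identify a spin $j$ with the symmetric states of $2j$ modes containing at most one photon each. Then $J_-/\sqrt{2j}$ is the restriction of the collective annihilation operator, and $F$ is a compression of its vacuum projector.
3. *Saturable absorbers.* Let $L|k\rangle=\sqrt{k/(1+(k-1)/\nu)}\,|k-1\rangle$ for $1\le k\le d$, with $L|0\rangle=0$ and $\nu>0$. Then $F(L)$ is diagonal, with entries $\mathbb E(T-1)^k/\mathbb ET^k$, where $T$ is gamma distributed with shape $\nu$ and mean $1$. These entries are nonnegative because all cumulants of $T-1$ are.
4. *Contractions.* If $\|L\|\le1$, each even term in (III.4) dominates the odd term that follows it.

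## VII. Extending the bound to gain for a single system

**Lemma 5.** *If $\Phi$ is a step of gain $c$, then $s_{\Phi(\rho)}(k)\le s_\rho(k/c)$ for every integer $k\ge0$.*

*Proof.* Let $\Pi$ be a projector of rank at most $k$, and let $E=\Phi^\dagger(\Pi)$. Then $0\le E\le I$ and $\operatorname{Tr}E\le k/c$. In an eigenbasis of $\rho$, the diagonal entries of $E$ thus lie in $[0,1]$ and sum to at most $k/c$. Hence $\operatorname{Tr}\Pi\Phi(\rho)=\operatorname{Tr}E\rho\le s_\rho(k/c)$. Maximizing over $\Pi$ proves the claim. ∎

*Proof of Theorem 3.* For a sequence $u$ on the nonnegative integers, let $(R_cu)(k)$ be its linear interpolation at $k/c$. Put $\delta=t/m$ and $R=R_{e^{-\gamma_-\delta}}R_{e^{\gamma_+\delta}}$. The map $R$ is linear, preserves order and fixes constants. It multiplies the sequence $u(k)=k$ by $e^{(\gamma_--\gamma_+)\delta}$.

Let $\rho_l$ be the state after $l$ pairs of steps in the $m$th product in (III.7). Lemma 5 gives $s_{\rho_{l+1}}\le Rs_{\rho_l}$.

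Fix an integer $M$. Uniformly over $k<M$ and $0\le u\le1$, we have $Ru(k)=u(k)+\delta\,\mathsf Au(k)+O(\delta^2)$, where

$$\mathsf Au(k)=\gamma_+k\,[u(k-1)-u(k)]+\gamma_-k\,[u(k+1)-u(k)]. \tag{VII.1}$$

The photon-number distribution of $\mathcal G_t(\rho^\downarrow)$ obeys

$$\dot p_k=\gamma_+[kp_{k-1}-(k+1)p_k]+\gamma_-[(k+1)p_{k+1}-kp_k]. \tag{VII.2}$$

Its partial sums $u_t(k)=\sum_{j<k}p_j(t)$ therefore satisfy $\dot u_t=\mathsf Au_t$, with $u_0=s_\rho$. In particular, their second time derivatives are bounded for $k<M$. So there is a constant $b$, depending only on $M$ and the rates, such that for small $\delta$

$$Ru_{l\delta}(k)\le u_{(l+1)\delta}(k)+b\delta^2\qquad(k<M). \tag{VII.3}$$

We claim that, for all $k$ and all $l\le m$,

$$s_{\rho_l}(k)\le u_{l\delta}(k)+e^{\gamma_-l\delta}\frac kM+lb\delta^2. \tag{VII.4}$$

This holds for $l=0$. It holds for $k\ge M$ because the right side is then at least $1$. For $k<M$ it follows by induction on $l$: apply $R$ to both sides and use (VII.3).

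Set $l=m$, let $m\to\infty$, and then let $M\to\infty$. Eigenvalue sums are continuous in trace norm, so

$$s_{\Phi(\rho)}(k)\le u_t(k)\le s_{\mathcal G_t(\rho^\downarrow)}(k). \tag{VII.5}$$

This proves (III.8). By [6], every one-mode input of entropy $g(\bar n(0))$ leaves $\mathcal G_t$ with entropy at least $g(\bar n(t))$. Applying this to $\rho^\downarrow$ gives (III.9). ∎

Transposition is a step of gain $1$, so Theorem 3 also covers gauge-contravariant BGCs. Kerr evolution and dephasing are steps of gain $1$ that fix thermal states. Inserting them anywhere in a Gaussian evolution therefore leaves the constrained minimum output entropy unchanged.

Divisibility into small steps is essential. The channel $\rho\mapsto\rho\otimes I_2/2$ has gain $2$ and gives a pure input the entropy $\ln2$. A Markovian evolution with $\gamma_-=0$ and $e^{\gamma_+t}=2$ must give it at least $g(1)=2\ln2$.

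## VIII. Conclusion

For a single system, the thermal bound holds for every Markovian evolution with the given rates, and Gaussian channels attain it. For many entangled finite-dimensional systems, the pure-loss bound holds under the commutator condition (I.3), up to a factor $7$ in the exponent. It holds with the exact exponent when the normally ordered exponentials of the Lindblad operators are positive, given the EPnI.

We have not determined the best constants in Theorem 1. We conjecture that $N(\rho_t)\ge e^{-\gamma t}N(\rho_0)$ holds under the weaker condition $\sum_j[L_{ij},L_{ij}^\dagger]\le\gamma I$, which is one-sided and allows cancellations between different operators. Theorem 3 proves this for $n=1$. Our argument for larger $n$ needs a measurement that almost commutes with the jump, and so it treats each Lindblad operator separately. A many-system version of the bound for non-Gaussian gain also remains open.

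## References

[1] G. De Palma, D. Trevisan, and V. Giovannetti, "Gaussian states minimize the output entropy of the one-mode quantum attenuator," *IEEE Trans. Inf. Theory*, vol. 63, p. 728, 2017.

[2] H. Qi, M. M. Wilde, and S. Guha, "On the minimum output entropy of single-mode phase-insensitive Gaussian channels," arXiv:1607.05262.

[3] V. Giovannetti, A. S. Holevo, and R. García-Patrón, "A solution of Gaussian optimizer conjecture for quantum channels," *Commun. Math. Phys.*, vol. 334, p. 1553, 2015.

[4] V. Giovannetti, A. S. Holevo, S. Lloyd, and L. Maccone, "Generalized minimal output entropy conjecture for one-mode Gaussian channels: definitions and some exact results," *J. Phys. A*, vol. 43, 415305, 2010.

[5] G. De Palma, D. Trevisan, and V. Giovannetti, "Passive states optimize the output of bosonic Gaussian quantum channels," *IEEE Trans. Inf. Theory*, vol. 62, p. 2895, 2016.

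[6] G. De Palma, D. Trevisan, and V. Giovannetti, "Gaussian states minimize the output entropy of one-mode quantum Gaussian channels," *Phys. Rev. Lett.*, vol. 118, 160503, 2017.

[7] S. Guha, B. I. Erkmen, and J. H. Shapiro, "The entropy photon-number inequality and its consequences," in *Information Theory and Applications Workshop*, 2008, p. 128.

[8] R. König and G. Smith, "The entropy power inequality for quantum systems," *IEEE Trans. Inf. Theory*, vol. 60, p. 1536, 2014.

[9] OpenAI, "The entropy photon-number inequality," preprint, github.com/openai/math, September 2026.

[10] S. Beigi and H. Mehrabi, "From qubit tensorization to Gaussian optimizers in bosonic systems," arXiv:2610.28902.

[11] F. Benatti and H. Narnhofer, "Entropy behaviour under completely positive maps," *Lett. Math. Phys.*, vol. 15, p. 325, 1988.

[12] S. Das, S. Khatri, G. Siopsis, and M. M. Wilde, "Fundamental limits on quantum dynamics based on entropy change," *J. Math. Phys.*, vol. 59, 012205, 2018.

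[13] G. De Palma, A. Mari, S. Lloyd, and V. Giovannetti, "Passive states as optimal inputs for single-jump lossy quantum channels," *Phys. Rev. A*, vol. 93, 062328, 2016, arXiv:1603.05798.

[14] D. Petz, "Quasi-entropies for finite quantum systems," *Rep. Math. Phys.*, vol. 23, p. 57, 1986.

[15] H. Kosaki, "Relative entropy of states: a variational expression," *J. Operator Theory*, vol. 16, p. 335, 1986.

[16] M. Ozawa, "On information gain by quantum measurements of continuous observables," *J. Math. Phys.*, vol. 27, p. 759, 1986.

[17] A. A. Gohari and V. Anantharam, "Evaluation of Marton's inner bound for the general broadcast channel," *IEEE Trans. Inf. Theory*, vol. 58, p. 608, 2012.

[18] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, p. 532, 2013.

[19] J. Agler, "The Arveson extension theorem and coanalytic models," *Integral Equations Operator Theory*, vol. 5, p. 608, 1982.
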